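\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cp}{\mathsf{C}}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\large Exact errors and optimal data-driven smoothing\\ in multimodal regression for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean Hausdorff error of kernel multimodal regression with circular or real-valued variables is determined asymptotically. It is the sum of an explicit Gaussian term and a term due to spurious modes, whose exponential rate gives a sharp threshold for the validity of the usual error rates. A data-driven estimator is then shown to match the best smoothing parameters, without knowledge of the smoothness, up to a factor depending only on the number of branches. This factor, which equals $1.3691\ldots$ for two branches, and the exponent of the remainder are both optimal among all estimators.
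\end{abstract}

\section{Introduction}

Escape directions of animals, wind directions and times of day are recorded on a circle and require their own statistical methods \citep{MJ}. When such a variable enters a regression model, as response, as predictor or as both, the conditional distribution often has several preferred values. The conditional mean then says little, and on the circle it may fail to exist. Multimodal regression replaces it by the set $M(x)$ of local modes of the conditional density.

The usual estimator of $M(x)$ is the set of conditional modes of a kernel density estimator \citep{Scott,ET}. For Euclidean data with $d$ predictors, \citet{Chen} bound its mean integrated squared Hausdorff error by $O(h^4+1/(nh^{d+3}))$, assuming four derivatives and $nh^{d+5}/\log n\to\infty$. \citet{ZH16} allow for measurement error. \citet{APC} introduce the estimator on the cylinder and on the torus, and \citet{APC23} apply it to animal escape data. Propositions 1--3 of \citet{APC} bound the error under three derivatives. For a real predictor with bandwidth $h$ and a circular response with concentration $\kappa$, the bound is
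\begin{equation}\label{eq:old}
O(h^2+\kappa^{-1})+O_P\Big(\sqrt{\kappa^{3/2}/(nh)}\Big),
\end{equation}
both pointwise and for the modal circular mean integrated error, $\mathrm{CMIE}_m$. At best this is of order $n^{-1/4}$. These bounds concern deterministic smoothing parameters. \citet{Chen}, \citet{ZH19} and \citet{APC} propose selectors, but we know of no result comparing their error with that of the best parameters.

The purpose of this paper is to strengthen those three propositions in the following ways.
\begin{itemize}
\item Theorem~\ref{th:exact} replaces the bounds by an asymptotic equality. It needs only H\"older smoothness $\beta>2$ and covers the whole range of smoothing parameters in \citet{APC}. Its first term has the order of the square of \eqref{eq:old} or smaller. Its second term gives the sharp form of the logarithmic condition of \citet{Chen}, and shows that the mean integrated bounds fail without a condition of that kind.
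\item Theorem~\ref{th:oracle} gives a data-driven estimator whose error is at most $\Cp_p+o(1)$ times that of the best kernel estimator, plus a remainder whose order does not depend on $d$. Here $p$ is the number of branches, $\Cp_1=1$, $\Cp_2=1.3691\ldots$ and $\Cp_p\le4$. The estimator adapts to every $\beta>2$ with no logarithmic loss. With one predictor and three continuous derivatives, its $\mathrm{CMIE}_m$ is $o(n^{-1/2})$.
\item Theorem~\ref{th:lower} shows that no estimator improves on $\Cp_p$ or on the exponent of the remainder.
\end{itemize}

Several ideas come from other problems. The bandwidth scale at which spurious modes of an unconditional density estimator appear was studied by \citet{MMF} and \citet{Mammen}. Rates and adaptation for a single density mode are treated by \citet{Tsy} and \citet{Kle}. Comparing estimators through linear functionals is the approach of \citet{DL} and \citet{Gol}, and \citet{BKM} found the optimal factor for total variation loss. Our algorithm adapts the multicalibration iteration of \citet{HKRR}, whose use for general convex losses is due to \citet{GKRSW}. It gives priority to the most distant competitor, as in \citet{Birge}. The lower bound uses priors with matching moments, as in \citet{LNS}.

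Section~\ref{sec:setting} presents the estimator and the assumptions. Its error is obtained in Section~\ref{sec:exact}, and data-driven smoothing is studied in Section~\ref{sec:data}.

\section{Kernel multimodal regression}\label{sec:setting}

\subsection{Regression scenarios and error measures}

Let $\T=\R/2\pi\mathbb{Z}$, with $|t|$ denoting arc length from zero. We observe an independent sample $\{(X_i,Y_i)\}_{i=1}^n$ from a density $f$. The predictor has $d\ge1$ coordinates, and each of them, as well as the response, may be real or circular. The three scenarios of \citet{APC} have $d=1$. As in \citet{Chen}, real variables are examined on compact windows. Thus $D$ is a product of $d$ nondegenerate compact intervals or full circles, and $\Omega$ is a compact interval or $\T$, according to the type of each variable. Writing subscripts for partial derivatives, the regression multifunction is
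\begin{equation}\label{eq:M}
M(x)=\{y\in\Omega: f_y(x,y)=0,\ f_{yy}(x,y)<0\},\qquad x\in D.
\end{equation}
Critical points with $f_{yy}>0$ are called antimodes.

Let $\Haus$ be the Hausdorff distance built from the usual distance on $\R$ or from the chord distance $\{2-2\cos(y-y')\}^{1/2}$ on $\T$. The empty set is placed at distance $\operatorname{diam}\Omega$ from all other sets. The error of an estimator $\tilde M$ with values in the subsets of $\Omega$ is
\[
\Err(\tilde M)=\E\int_D\Haus^2(\tilde M(x),M(x))\,dx .
\]
For a real response this is the $\mathrm{MISE}_m$ of \citet{APC}. For a circular response it is $2\,\mathrm{CMIE}_m$, and their pointwise error is $\Haus^2/2$.

Given $\beta>2$, $\Gamma\ge1$ and an integer $p\ge1$, let $\F=\F(\beta,\Gamma,p)$ be the class of densities satisfying the following conditions.
\begin{itemize}
\item \textbf{(A)} The partial derivatives of $f$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $\Gamma$. Those of the highest order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Gamma$.
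\item \textbf{(M)} $|f_y|+|f_{yy}|\ge1/\Gamma$ on $D\times\Omega$, $|f_y|\ge1/\Gamma$ on $D\times\partial\Omega$, and $M(x)$ has $p$ points for every $x\in D$.
\end{itemize}
Condition \textbf{(M)} is the usual requirement that critical points be nondegenerate and interior. This already forces the number of modes to be constant on $D$. We write $M(x)=\{m_1(x),\dots,m_p(x)\}$ and $\lambda_k(x)=-f_{yy}(x,m_k(x))$. The labels need only be measurable, so branches may be permuted after a turn of a circular predictor.

\subsection{The estimator}

Two types of kernel $K_b$, $0<b\le1$, are used. The \emph{standard} kernel is the normal density with variance $b^2$ on $\R$, and the von Mises density with concentration $\kappa=b^{-2}$ on $\T$. The \emph{flat-top} kernel \citep{PR} is $J_b=b^{-1}J(\cdot/b)$, wrapped in the circular case, where $J$ is a fixed even Schwartz function whose Fourier transform equals one near zero. All moments of $J$ of positive order vanish. Both types are even, integrate to one and satisfy, for all $i,j\ge0$,
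\begin{equation}\label{eq:kernel}
|K_b^{(j)}(t)|+b\,|\partial_bK_b^{(j)}(t)|\le \frac{C_{ij}\,b^{-1-j}}{(1+|t|/b)^{i}},\qquad
\lim_{b\to0}b^{1+j}K_b^{(j)}(bu)=K^{(j)}(u),
\end{equation}
where $K$ is the standard normal density or $J$, respectively.

Let $H$ denote a pair $(h,b)$ together with a kernel type, and let $L_h$ be the product of $d$ kernels of that type with bandwidth $h$. Put
\[
\hat f_H(x,y)=\frac1n\sum_{i=1}^nL_h(x-X_i)K_b(y-Y_i),\qquad f_H=\E\hat f_H .
\]
The estimator $\hat M_H$ is obtained by using $\hat f_H$ in \eqref{eq:M}. With standard kernels it is the estimator of \citet{APC}. Throughout,
\[
s=nh^db^5,\qquad v=\frac1{nh^db^3}=\frac{b^2}s,\qquad \ell=\lceil\log n\rceil,\qquad\alpha=\min(\beta-2,1),
\]
and $\mathcal H_n=\{H: h,b\le1/\ell,\ s\ge\ell^2\}$, with both kernel types allowed. Unless stated otherwise, the positive constants $c,C$ and the order symbols are uniform over $f\in\F$ and $x\in D$. Inequalities are asserted for large $n$.

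\section{The asymptotic error}\label{sec:exact}

\subsection{Critical points and derivatives of the joint density estimator}

The first lemma describes how critical points react to a perturbation.

\begin{lemma}\label{lem:stab}
There are $t_0,\delta_0>0$ such that the following holds for all $f\in\F$ and $x\in D$, with $F=f(x,\cdot)$. The critical points of $F$ in $\Omega$ are at distance at least $4t_0$ from each other and from $\partial\Omega$, and $F(m_k)\ge c$. Let $\tilde F\in C^2(\Omega)$ satisfy $\delta=\max_{j=1,2}\sup_\Omega|\tilde F^{(j)}-F^{(j)}|\le\delta_0$. Then $\tilde F$ has exactly one critical point within $C\delta$ of each critical point of $F$, nondegenerate and of the same type, and it has no others. Moreover, $|\tilde F'(y)|\ge c\dist(y,\{\tilde F'=0\})$ on $\Omega$, and the modes $\tilde m_k$ of $\tilde F$ satisfy
\begin{equation}\label{eq:lin}
\tilde F'(y)=\lambda_k(\tilde m_k-y)\{1+O(\delta^\alpha+|y-m_k|^\alpha)\},\qquad|y-m_k|\le t_0 .
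\end{equation}
\end{lemma}

\begin{proof}
The function $F'$ is Lipschitz and $F''$ is $\alpha$-H\"older, uniformly. By \textbf{(M)} we can therefore choose $t_0\le1$ with this property: if $y\in\Omega$ and $|F'(y)|\le1/(2\Gamma)$, then $[y-4t_0,y+4t_0]\subset\Omega$ and $|F''|\ge1/(4\Gamma)$ on that interval. This separates the critical points and gives $F(m_k)\ge F(m_k+t_0)+t_0^2/(8\Gamma)$. It also shows that a point with $|F'(y)|<t_0/(4\Gamma)$ is within $t_0$ of a critical point.

Hence, for small $\delta$, $|\tilde F'|\ge c$ outside the $t_0$-neighbourhoods of the critical points of $F$. On each neighbourhood $\tilde F'$ changes sign, and $\tilde F''$ has the sign of $F''$ with $|\tilde F''|\ge1/(8\Gamma)$. The remaining claims follow from the mean value theorem.
\end{proof}

By \textbf{(A)} and \eqref{eq:kernel},
\begin{equation}\label{eq:bias}
\sup|\partial_y^j(f_H-f)|\le C(h+b)^\alpha,\qquad j=1,2.
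\end{equation}
For the stochastic part, fix $x$ and put $W_j(y)=b^{j-2}\partial_y^j(\hat f_H-f_H)(x,y)$. By \eqref{eq:kernel}, for $1\le j\le4$ this is a sum of $n$ independent centred variables, each bounded by $Cb^2/s$, with total variance at most $C/s$.

\begin{lemma}\label{lem:dev}
(a) For $1\le j\le3$, an interval $I$ of length $b$ and $0<t\le b^{-2}$,
\[
\Prob\Big(\sup_I|W_j|\ge t\Big)\le2e^{-cst^2}.
\]
(b) For each $H\in\mathcal H_n$, outside an event of probability at most $C\exp(-c\ell^{4/3})$,
\[
\max_{j=1,2}\ \sup_{D\times\Omega}|\partial_y^j(\hat f_H-f)|\le C\ell^{-\alpha/3}.
\]
\end{lemma}

\begin{proof}
The bounds on the summands give $\E e^{\theta|W_j(y)|}\le2e^{C\theta^2/s}$ for $0\le\theta\le s/b^2$, where we take $C\ge1$. Since $W_j'=W_{j+1}/b$, we have $\sup_I|W_j|\le b^{-1}\int_I(|W_j|+|W_{j+1}|)$. Jensen's inequality yields $\E\exp(\frac\theta2\sup_I|W_j|)\le2e^{C\theta^2/s}$, and Markov's inequality with $\theta=st/(4C)$ proves (a).

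On $\mathcal H_n$ we have $h,b\ge1/n$, so $W_1$ and $W_2$ are Lipschitz in $x$ with a constant polynomial in $n$. Apply (a) with $t=\ell^{-1/3}$ on a net of $D$ of polynomial size and on $O(n)$ intervals covering $\Omega$. Adding \eqref{eq:bias} gives (b).
\end{proof}

\subsection{Error of the multimodal regression estimator}

Let $Z_1,\dots,Z_p$ be independent standard normal variables and define
\begin{gather*}
B_k=\partial_yf_H(x,m_k(x)),\qquad\sigma_k^2=\|K\|_2^{2d}\,\|K'\|_2^2\,f(x,m_k(x))\,v,\\
r_H(x)=\E\max_{k\le p}\Big(\frac{B_k+\sigma_kZ_k}{\lambda_k}\Big)^2,\qquad R_H=\int_Dr_H(x)\,dx .
\end{gather*}
Note that $r_H(x)\asymp\max_kB_k^2+v$. Let $\mathcal B$ be the event that $\hat M_H(x)$ has a point farther than $t_0$ from $M(x)$, or has no point within $t_0$ of some $m_k(x)$. The next lemma gives the error outside this event.

\begin{lemma}\label{lem:main}
If $h,b\to0$ and $s\to\infty$, then, for either kernel type, $\Prob(\mathcal B)\to0$ and
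\[
\E\big[\Haus^2(\hat M_H(x),M(x))\,1_{\mathcal B^c}\big]=(1+o(1))\,r_H(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bias}, Lemma~\ref{lem:stab} applies to $f_H(x,\cdot)$. Let $\mathcal C$ be its set of critical points in $\Omega$ and let $\bar m_k$ be its modes. By \eqref{eq:lin}, $\bar m_k-m_k=(1+o(1))B_k/\lambda_k$.

Let $\Delta$ be the largest distance to $\mathcal C$ from a zero of $\partial_y\hat f_H(x,\cdot)$ in $\Omega$, with $\Delta=0$ if there is none. At such a zero, $|W_1(y)|\ge c\dist(y,\mathcal C)/b$. The points whose distance to $\mathcal C$ lies in $[(u+i)b,(u+i+1)b]$ are covered by a bounded number of intervals of length $b$, and there are none unless $u+i\le C/b$. So Lemma~\ref{lem:dev}(a) gives
\begin{equation}\label{eq:tail}
\Prob(\Delta\ge ub)\le C\sum_{i\ge0}e^{-cs(u+i)^2}\le Ce^{-csu^2},\qquad u>0 .
\end{equation}
In particular $\E\Delta^4\le Cv^2$. On $\mathcal B^c$ we have $\Haus\le\max_k|\bar m_k-m_k|+\Delta$. Hence $Q=\Haus^21_{\mathcal B^c}/r_H(x)$ is bounded in $L_2$.

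With probability tending to one, $\Delta<b$ and $|W_1|,|W_2|\le s^{-1/4}$ within distance $b$ of $\mathcal C$. On this event $\partial_y^2\hat f_H$ is positive within $b$ of the antimodes of $f_H$, and equals $-\lambda_k+o(1)$ within $b$ of $\bar m_k$. Therefore $\mathcal B$ does not occur, and $\hat M_H(x)$ consists of the $p$ points
\[
\bar m_k+(1+o(1))\,bW_1(\bar m_k)/\lambda_k .
\]
By \eqref{eq:kernel} and the separation of the modes, the vector $(bW_1(\bar m_k)/\sigma_k)_k$ has covariance matrix $I_p+o(1)$. Its summands are $O(b^2/\sqrt s)$, so it is asymptotically standard normal by Lindeberg's theorem.

Now take any sequence of pairs $(f,x)$, and a subsequence along which all $B_k/(\lambda_k\sqrt{r_H})$ and $\sigma_k/(\lambda_k\sqrt{r_H})$ converge. Along it, $Q$ converges in law to a variable which has mean one by the definition of $r_H$. Uniform integrability gives $\E Q\to1$.
\end{proof}

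For $H\in\mathcal H_n$, Lemmas~\ref{lem:stab} and~\ref{lem:dev}(b) give $\Prob(\mathcal B)=o(1/n)=o(v)$. Consequently,
\begin{equation}\label{eq:equiv}
\Err(\hat M_H)=(1+o(1))R_H\qquad\text{uniformly in }H\in\mathcal H_n .
\end{equation}
For smaller values of $s$ the event $\mathcal B$ matters. Its probability is governed by the antimodes, which always exist when the response is circular. Put
\[
\tau(x)=\frac23(2\sqrt\pi)^{d+1}\min_z\frac{f_{yy}(x,z)^2}{f(x,z)},\qquad\tau_*=\min_{x\in D}\tau(x),
\]
where $z$ runs over the antimodes of $f(x,\cdot)$ in $\Omega$. By Lemma~\ref{lem:stab}, their number is constant on $D$, and $\tau$ is continuous when $f$ is positive.

\begin{theorem}\label{th:exact}
Fix $f\in\F$, positive on $D\times\Omega$, and use standard kernels with $h,b\to0$ and $s=nh^db^5\to\infty$. Then $\Haus^2(\hat M_H(x),M(x))=O_P(r_H(x))$ and, uniformly in $x\in D$,
\[
\E\Haus^2(\hat M_H(x),M(x))=(1+o(1))\,r_H(x)+e^{-(\tau(x)+o(1))s}.
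\]
Moreover,
\[
\Err(\hat M_H)=(1+o(1))\,R_H+e^{-(\tau_*+o(1))s}.
\]
If there are no antimodes, the exponential terms are omitted.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:main}. Since $c\le\Haus\le C$ on $\mathcal B$, the second reduces to
\begin{equation}\label{eq:ld}
s^{-1}\log\Prob(\mathcal B)\to-\tau(x)\qquad\text{uniformly in }x .
\end{equation}
The third then follows by integration, because $\{\tau<\tau_*+\varepsilon\}$ has positive measure for every $\varepsilon>0$. The argument below holds along any convergent sequence of points of $D$, which gives the uniformity.

\emph{Zeros are simple.} Let $i\in\{1,2\}$. Given $Y_i$ and the other observations, $L_h(x-X_i)$ has an absolutely continuous law, since $L_h$ is analytic and not constant. A multiple zero of $\partial_y\hat f_H(x,\cdot)$ at which $K_b'(y-Y_i)\ne0$ makes $L_h(x-X_i)$ a critical value of
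\[
y\mapsto-\sum_{j\ne i}L_h(x-X_j)K_b'(y-Y_j)\big/K_b'(y-Y_i).
\]
By Sard's theorem this has probability zero. Almost surely, $K_b'(\cdot-Y_1)$ and $K_b'(\cdot-Y_2)$ have no common zero. Thus all zeros are simple almost surely, and every change of sign from positive to negative in $\Omega$ produces a point of $\hat M_H(x)$.

\emph{Upper bound.} We have $\pm\partial_yf_H(x,m_k\mp t_0)\ge c$. By Lemma~\ref{lem:dev}(a), the probability that some $m_k$ has no estimated mode within $t_0$ is at most $Ce^{-cs/b^2}$. If there are no antimodes, this and \eqref{eq:tail} with $u=t_0/(2b)$ give $\Prob(\mathcal B)\le Ce^{-c/v}=o(v)$, which settles that case.

Otherwise fix a large $u$. Outside an event of probability $Cue^{-csu^2}$, no mode is missed, $\Delta<ub$, and $|W_3|\le u$ within $ub$ of $\mathcal C$. Then $\mathcal B$ requires an estimated mode within $ub$ of an antimode $\bar z$ of $f_H$, which corresponds to an antimode $z$ of $f$. At that estimated mode, $W_2\le-f_{yy}(x,z)+o(1)$. It follows that
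\[
W_2\le-f_{yy}(x,z)+1/u+o(1)
\]
at one of the $O(u^3)$ points of a grid of mesh $b/u^2$ in $[\bar z-ub,\bar z+ub]$. At these points $s\operatorname{Var}W_2\to\varsigma^2=\|K\|_2^{2d}\|K''\|_2^2f(x,z)$, and the summands are $o(1/s)$. Bernstein's inequality bounds each of the probabilities by
\[
\exp\Big[-s\Big\{\frac{(f_{yy}(x,z)-1/u)^2}{2\varsigma^2}+o(1)\Big\}\Big].
\]
Since $\|K\|_2^2=1/(2\sqrt\pi)$ and $\|K''\|_2^2=3/(8\sqrt\pi)$, the minimum of $f_{yy}^2/(2\varsigma^2)$ over $z$ is $\tau(x)$. Letting $u\to\infty$ proves the upper bound in \eqref{eq:ld}.

\emph{Lower bound.} Let $z$ attain that minimum. Fix $\iota>0$ and $t>\iota f_{yy}(x,z)$, and put $\zeta=(W_1(\bar z-\iota b),W_1(\bar z+\iota b))$. We have $b^{-1}\partial_yf_H(x,\bar z\pm\iota b)\to\pm\iota f_{yy}(x,z)$. So the event $\{\zeta_1>t,\ \zeta_2<-t\}$ produces an estimated mode near $z$, and it is contained in $\mathcal B$.

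By \eqref{eq:kernel}, $s\operatorname{Cov}\zeta\to\Sigma$, where $\Sigma$ is $\|K\|_2^{2d}f(x,z)$ times the Gram matrix of $K'(\cdot-\iota)$ and $K'(\cdot+\iota)$, and is positive definite. The summands of $s\zeta$ are centred and $O(b^2)$, so $s^{-1}\log\E e^{s\langle\theta,\zeta\rangle}\to\theta^\top\Sigma\theta/2$ for every $\theta\in\R^2$. Under this condition, the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} states that
\[
\liminf s^{-1}\log\Prob(\zeta\in O)\ge-\inf_{w\in O}w^\top\Sigma^{-1}w/2
\]
for every open set $O$. Letting $w$ approach $(t,-t)$ gives $\liminf s^{-1}\log\Prob(\mathcal B)\ge-t^2/(\Sigma_{11}-\Sigma_{12})$. Finally, let $t\downarrow\iota f_{yy}(x,z)$ and then $\iota\to0$. Since $\Sigma_{11}-\Sigma_{12}\sim2\iota^2\varsigma^2$, the bound tends to $-\tau(x)$.
\end{proof}

For $\beta=3$ we have $B_k=O(h^2+b^2)$. In the scenario of \eqref{eq:old} the pointwise error is therefore $O_P(h^4+\kappa^{-2}+\kappa^{3/2}/(nh))$. The squaring by itself only reflects that $1-\cos t\sim t^2/2$. For the mean error, Theorem~\ref{th:exact} gives a sharp threshold:
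\begin{align*}
\Err(\hat M_H)/R_H\to1&\quad\text{if}\quad\liminf\frac{nh^db^5}{\log(1/R_H)}>\frac1{\tau_*},\\
\Err(\hat M_H)/R_H\to\infty&\quad\text{if}\quad\limsup\frac{nh^db^5}{\log(1/R_H)}<\frac1{\tau_*}.
\end{align*}
For instance, take $d=1$, a circular response and $h=b=(n^{-1}\log\log n)^{1/6}$. Condition (A4) of \citet{APC} holds and \eqref{eq:old} is $O(n^{-1/6})$, but $\mathrm{CMIE}_m=(\log n)^{-\tau_*+o(1)}$. As statements about expectations, their integrated bounds thus need a further restriction on the smoothing parameters.

\section{Data-driven smoothing}\label{sec:data}

We now compare a single estimator with the \emph{oracle error}
\[
\mathcal O_n(f)=\inf_{H\in\mathcal H_n}\Err(\hat M_H).
\]
The same infimum over standard kernels only is denoted by $\mathcal O_n^0(f)$. Two exponents will appear:
\[
a_0=\frac{2(\beta-1)}{2\beta+1+d}\ <\ a_1=\frac{2(\beta-1)}{2\beta+1}.
\]

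\subsection{The leading constant}

Near $M$, the Hausdorff distance is a maximum over branches. In the maximum norm, centring a random vector can increase its second moment. Define
\[
\Cp_p=\sup_U\frac{\E|U-\E U|_\infty^2}{\E|U|_\infty^2},
\]
where $U$ ranges over bounded, nonzero random vectors in $\R^p$. For the analogous constants of scalar $L^q$ spaces, see \citet{SS}.

\begin{lemma}\label{lem:const}
The sequence $\Cp_p$ is nondecreasing, $\Cp_1=1$ and $4(1-1/p)^2\le\Cp_p\le4$. Moreover, $\Cp_2=1+\gamma$, where $\gamma=0.3691\ldots$ is the root in $(0,1)$ of $\gamma^3-5\gamma^2-\gamma+1=0$.
\end{lemma}

\begin{proof}
Monotonicity, the value of $\Cp_1$ and the bound $4$ are immediate. For the lower bound, let $U$ have one uniformly chosen coordinate equal to $1$ and the others equal to $-1$.

Let $p=2$. Form $W$ from $U-\E U$ by keeping one coordinate of largest modulus and setting the other to zero, and put $\nu=\E W$. Then $\E|U-\E U|_\infty^2=\E|W|_1^2=\E\langle W-\nu,U\rangle$. By the H\"older and Cauchy--Schwarz inequalities, $\Cp_2\le1+\gamma$ will follow from
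\begin{equation}\label{eq:dual}
\E|W-\nu|_1^2\le(1+\gamma)\E|W|_1^2
\end{equation}
for all $W$ supported on the axes. This is trivial if $\nu=0$. Otherwise, by scaling and symmetry, assume $\nu=(1+z,1-z)/2$ with $0\le z\le1$. Put
\[
u_\pm=\frac{1+z\pm\gamma(1-z)}2,\qquad t=(u_++z,\ u_+-z),\qquad\theta=1+\frac{u_-^2}\gamma=z^2+\frac{u_+^2}\gamma .
\]
Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. For $w\in\R$, the quantity $(1+\gamma)w^2-2t_kw+\theta-|w\mathbf e_k-\nu|_1^2$ equals
\[
\gamma(w-u_+/\gamma)^2\quad\text{if }w\ge\nu_k,\qquad\gamma w^2-2(t_k-1)w+u_-^2/\gamma\quad\text{if }w\le\nu_k .
\]
Both are nonnegative, because $t_2-1=-u_-$, $t_1-1=2z-u_-$ and $0\le z\le u_-$. Taking expectations and using the equation for $\gamma$,
\[
\E|W-\nu|_1^2-(1+\gamma)\E|W|_1^2\le\theta-2\langle t,\nu\rangle=-\frac{(1-\gamma)^2(z-\gamma)^2}{4\gamma^2},
\]
which proves \eqref{eq:dual}. Equality holds if $z=\gamma$ and $W$ is supported on $(u_+/\gamma)\mathbf e_1$, $(u_+/\gamma)\mathbf e_2$ and $-(u_-/\gamma)\mathbf e_2$. Such a $W$ with mean $\nu$ exists, since $u_+>\gamma$ and so this triangle contains $\mathbf e_1$ and $\mathbf e_2$. As $(\R^2,|\cdot|_1)$ and $(\R^2,|\cdot|_\infty)$ are linearly isometric, $\Cp_2\ge1+\gamma$.
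\end{proof}

\subsection{A calibrated estimator}

The estimator corrects a pilot until its residual has nearly zero average on the level sets of its difference with each kernel estimator. The residual is not observed. Its averages are estimated through $f_y$, with an auxiliary bandwidth determined by the size of that difference. This choice is what removes the need to know $\beta$.

Put $\eta=1/\log\ell$, $\delta_n=\exp(-\sqrt{\log\ell})$ and $N=\lfloor n/\ell^5\rfloor$. Note that $\delta_n$ tends to zero faster than every power of $\eta$ and more slowly than every negative power of $\ell$. Set aside $\ell^2$ blocks, each made of $\ell^2$ groups of $N$ observations. The remaining $n(1-o(1))$ observations form the training sample. Let $\mathcal G_n\subset\mathcal H_n$ consist of an $n^{-2}$-net for each kernel type, with $O(n^4)$ elements in all.

Compute the kernel estimators for all $H\in\mathcal G_n$ from the training sample, and use any fixed one as pilot. Let $m^0_k(x)$ be its modes, and let $-\hat\lambda_k(x)$ be the second $y$-derivatives of the pilot density at them. Put $I_k(x)=[m_k^0(x)-\delta_n,m_k^0(x)+\delta_n]$, regarded as an interval of the line. Suppose that the number $p$ of pilot modes is constant and positive, and that every estimator has exactly one mode in each $I_k(x)$ and no others; if not, return the pilot. Each $H\in\mathcal G_n$ then defines a \emph{candidate} $A_H:D\to\R^p$. For such functions write
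\[
\|A\|^2=\int_D|A(x)|_\infty^2\,dx,\qquad\|A\|_2^2=\int_D|A(x)|_2^2\,dx,
\]
so that $\|A\|\le\|A\|_2\le\sqrt p\,\|A\|$.

Let $[u]$ denote $u\in[-1,1]$ rounded towards zero to the set $\{0\}\cup\{\pm(1+\eta)^j/n:j\ge0\}$. Then $|u-[u]|\le\eta|u|+1/n$, and $[u]$ takes at most $\ell^2$ values. Vectors are rounded coordinatewise. Given a current estimate $m^t$ and a candidate $A$, let $P_A$ be the operator that averages over each level set of $[A-m^t]$. It is an orthogonal projection in $L_2(D;\R^p)$. Its range has an orthonormal basis of at most $p\ell^{2p}$ functions $\varphi$, each a normalized indicator of a level set times a coordinate vector.

If $\rho_A=\|A-m^t\|_2$ is positive, put $g=\min\{1,(\ell^{2p+1}/(N\rho_A^2))^{1/3}\}$. On each group of block $t$ compute
\begin{equation}\label{eq:score}
\frac1N\sum_i1_D(X_i)\sum_{k=1}^p\frac{\varphi_k(X_i)}{\hat\lambda_k(X_i)}\,J_g'\big(m_k^t(X_i)-Y_i\big).
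\end{equation}
Let $S_\varphi$ be the median of these $\ell^2$ values, and let $G_A=\sum_\varphi S_\varphi\varphi$. The estimator $\breve M$ is given by Algorithm~\ref{alg}. It uses no knowledge of $\beta$, $\Gamma$ or $p$. Its auxiliary sequences are chosen for the asymptotic analysis, and we make no claim about small samples.

\begin{algorithm}[ht]
\KwData{Pilot $m^0$, candidates $\{A_H:H\in\mathcal G_n\}$, blocks $0,\dots,\ell^2-1$.}
1. For $t=0,\dots,\ell^2-1$, carry out steps 2 to 4.\\
2. Call a candidate $A$ active if $\rho_A>0$ and $\|G_A\|_2\ge\eta\rho_A$.\\
3. If none is active, set $\rho_t=0$ and $m^{t+1}=m^t$.\\
4. Otherwise take an active $A$ with the largest $\rho_A$ and set $\rho_t=\rho_A$. Obtain $m^{t+1}$ by clipping $m^t+\eta\rho_tG_A/\|G_A\|_2$ to the intervals $I_k(x)$.\\
5. Take $\hat t$ minimizing $\rho_t$ and return $\breve M(x)=\{m^{\hat t}_1(x),\dots,m^{\hat t}_p(x)\}\cap\Omega$.
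\caption{Calibrated multimodal regression}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:oracle}
For every $\beta>2$, $\Gamma$ and $p$, uniformly in $f\in\F(\beta,\Gamma,p)$,
\[
\Err(\breve M)\le(\Cp_p+o(1))\,\mathcal O_n(f)+\big(\ell^{2p+8}/n\big)^{a_1}.
\]
\end{theorem}

\begin{proof}
We work on the event that the bound in Lemma~\ref{lem:dev}(b) holds for the training sample and all $H\in\mathcal G_n$. By Lemma~\ref{lem:stab} the candidates are then well defined. The true modes can be labelled so that $m_k(x)\in I_k(x)$, and $\hat\lambda_k/\lambda_k=1+O(\delta_n^\alpha)$. Put $m=(m_1,\dots,m_p)$ and
\[
e_t=\|m-m^t\|_2,\qquad\bar\rho=(\ell^{2p+7}/n)^{a_1/2},\qquad\omega=\min_A\|A-m\|.
\]

\emph{Step 1: accuracy of $G_A$.} Condition on the training sample and on the blocks before $t$. Since $\|\varphi\|_2=1$ and $f$ is bounded, \eqref{eq:score} has variance at most $C/(Ng^3)$. Its mean is $\langle\varphi,u\rangle$, where
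\[
u_k(x)=\frac{(J_g*f_y(x,\cdot))(m_k^t(x))}{\hat\lambda_k(x)}=(m_k(x)-m_k^t(x))\{1+O(\delta_n^\alpha)\}+O(g^{\beta-1}).
\]
Here we used the vanishing moments of $J$, and \eqref{eq:lin} with $\tilde F=F$. By the inequalities of Chebyshev and Hoeffding, $S_\varphi$ differs from that mean by more than twice the standard deviation of \eqref{eq:score} with probability at most $e^{-\ell^2/8}$. We exclude these events for all $t$, $A$ and $\varphi$. The total probability excluded is $O(\exp(-c\ell^{4/3}))$. On what remains,
\[
\|G_A-P_A(m-m^t)\|_2\le C\{\ell^p(Ng^3)^{-1/2}+g^{\beta-1}+\delta_n^\alpha e_t\}.
\]
Suppose that $\rho_A\ge\bar\rho$. Since $2/a_1=2+3/(\beta-1)$ and $\rho_A\le C\delta_n$, we have $\ell^{2p+1}/(N\rho_A^2)\le2\ell^{-1}\rho_A^{3/(\beta-1)}<1$. The first two terms in braces are therefore $O(\ell^{-1/3}\rho_A)$. As $\delta_n^\alpha=o(\eta^2)$, we conclude that
\begin{equation}\label{eq:acc}
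\|G_A-P_A(m-m^t)\|_2\le\eta\rho_A/4\qquad\text{whenever }\rho_A\ge\max(\bar\rho,\eta e_t).
\end{equation}

\emph{Step 2: a small $\rho_t$ certifies a good estimate.} We claim that, for every $t$,
\begin{equation}\label{eq:cert}
\|m-m^t\|\le(\Cp_p^{1/2}+C\eta)\,\omega+C(\rho_t+\bar\rho).
\end{equation}
Let $A$ attain $\omega$. If $\rho_A\le\max(\rho_t,\bar\rho,\eta e_t)$, then $\|m-m^t\|\le\omega+\rho_t+\bar\rho+\eta\sqrt p\,\|m-m^t\|$, which gives \eqref{eq:cert}.

Otherwise $A$ is not active and \eqref{eq:acc} applies, so $\|P_A(m-m^t)\|\le5\eta\rho_A/4$. The definition of $\Cp_p$, applied on each level set, shows that $I-P_A$ has norm at most $\Cp_p^{1/2}$ for $\|\cdot\|$. This operator annihilates $[A-m^t]$. Hence
\[
\|(I-P_A)(m-m^t)\|\le\Cp_p^{1/2}\big\|m-m^t-[A-m^t]\big\|\le\Cp_p^{1/2}(\omega+\eta\rho_A+C/n).
\]
Add the two bounds and use $\rho_A\le\sqrt p\,(\omega+\|m-m^t\|)$ and $1/n\le\bar\rho$ to obtain \eqref{eq:cert}.

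\emph{Step 3: some $\rho_t$ is small.} Suppose that $\rho_t\ge\max(\bar\rho,\eta e_t)$, and let $A$ be the candidate chosen at time $t$. The unit vector $w=G_A/\|G_A\|_2$ lies in the range of $P_A$. By \eqref{eq:acc},
\[
\langle w,m-m^t\rangle=\langle w,P_A(m-m^t)\rangle\ge3\eta\rho_t/4 .
\]
Clipping does not increase the distance to $m$, so $e_{t+1}^2\le e_t^2-\eta^2\rho_t^2/2$. This implies both $e_t^2\ge\eta^2\bar\rho^2/2$ and $e_{t+1}^2\le(1-\eta^4/2)e_t^2$. These cannot hold for all $t<\ell^2$, because $e_0\le1$ and $\eta^4\ell^2/\log n\to\infty$.

Thus $\rho_t<\max(\bar\rho,\eta e_t)$ for some $t$. For this $t$, \eqref{eq:cert} gives $e_t\le C(\omega+\bar\rho)$. Therefore $\rho_{\hat t}\le\rho_t\le C(\eta\omega+\bar\rho)$. Applying \eqref{eq:cert} at $\hat t$ and squaring,
\begin{equation}\label{eq:final}
\int_D\Haus^2(\breve M(x),M(x))\,dx\le\|m-m^{\hat t}\|^2\le(\Cp_p+C\eta)\,\omega^2+C\bar\rho^2/\eta .
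\end{equation}

\emph{Step 4: comparison with the oracle.} Given $H\in\mathcal H_n$, take $H'\in\mathcal G_n$ of the same type within $n^{-2}$. Since $h,b\ge1/n$, \eqref{eq:kernel} shows that passing to $H'$ changes $B_k$ by $O(1/n)=o(\sqrt v)$. Passing to $H'$ and to the training sample multiplies $v$ by $1+o(1)$. So $R_H$ changes by a factor $1+o(1)$. On our event, $\|A_{H'}-m\|^2$ is $1+o(1)$ times the integrated squared Hausdorff error of that candidate. By \eqref{eq:equiv}, for both sample sizes, the expectation of $\omega^2$ over our event is at most $(1+o(1))\Err(\hat M_H)$, uniformly in $H$. Take expectations in \eqref{eq:final}. The loss is bounded on the excluded event, and the theorem follows.
\end{proof}

The estimator $\breve M$ also provides smoothing parameters for the standard kernels, in the manner of the double kernel method of \citet{Dev}. Let $\hat H$ minimize $\int_D\Haus^2(\hat M_H(x),\breve M(x))\,dx$ over the standard elements of $\mathcal G_n$. Write $\nabla_x^2$ for the Laplacian in $x$.

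\begin{corollary}\label{cor}
(a) For every $\beta>2$, $\sup_{f\in\F}\Err(\breve M)=O(n^{-a_0})$.

(b) For each $f\in\F(3,\Gamma,p)$ with continuous third derivatives, $\Err(\breve M)=o(n^{-4/(7+d)})$.

(c) If, in addition, no convex combination of $\nabla_x^2f_y$ and $f_{yyy}$ vanishes identically on the graph of $M$, then $\Err(\hat M_{\hat H})/\mathcal O_n^0(f)\le1+o(1)$.
\end{corollary}

\begin{proof}
Flat-top kernels with $h=b$ have $B_k=O(h^{\beta-1})$. Taking $h=n^{-1/(2\beta+1+d)}$ in \eqref{eq:equiv} gives $\mathcal O_n(f)=O(n^{-a_0})$. Since $a_1>a_0$, this proves (a).

In (b), Taylor's formula gives $B_k=o(h^2)$ uniformly on $D$. With $h=un^{-1/(7+d)}$ we obtain $\limsup n^{4/(7+d)}\Err(\breve M)\le Cu^{-d-3}$, and $u$ is arbitrary.

For standard kernels, $B_k=\frac12(h^2\nabla_x^2f_y+b^2f_{yyy})(x,m_k(x))+o(h^2+b^2)$. Under the hypothesis of (c), continuity and compactness give $R_H\ge c(h^4+b^4+v)\ge cn^{-4/(7+d)}$. Hence $\Err(\breve M)=o(\mathcal O_n^0(f))$. By the triangle inequality, $\Err(\hat M_{\hat H})^{1/2}\le\Err(\hat M_H)^{1/2}+2\Err(\breve M)^{1/2}$ for every standard $H\in\mathcal G_n$. The grid can be replaced by $\mathcal H_n$ as in Step 4 above.
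\end{proof}

\subsection{Optimality of the constant and of the remainder}

The last result gives the best possible leading constant for a remainder of order $n^{-a}$. The infimum is over all estimators, so it covers every rule for selecting the smoothing parameters.

\begin{theorem}\label{th:lower}
Let $\beta>2$ and $p\ge1$, and let $\Gamma$ be large enough in terms of $\beta$, $p$, $D$ and $\Omega$. Then
\[
\lim_{n\to\infty}\ \inf_{\tilde M}\ \sup_{f\in\F}\ \frac{\Err(\tilde M)}{\mathcal O_n^0(f)+n^{-a}}=
\begin{cases}0,&0<a<a_0,\\ \Cp_p,&a_0<a<a_1,\\ \infty,&a>a_1.\end{cases}
\]
The same holds with $\mathcal O_n$ in place of $\mathcal O_n^0$. The estimator $\breve M$ attains the finite limits.
\end{theorem}

\begin{proof}
Since $\mathcal O_n\le\mathcal O_n^0$, the upper bounds follow from Corollary~\ref{cor}(a) and Theorem~\ref{th:oracle}, and it suffices to prove the lower bounds for $\mathcal O_n^0$. We construct densities for which the smoothing bias can be steered in either direction, while the data do not reveal which direction is right. Constants may depend on the fixed ingredients of the construction.

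\emph{Step 1: the densities.} Put $d'=0$ when proving the limit $\infty$, and $d'=d$ when proving the limit $\Cp_p$. Choose $a'$ with $2(\beta-1)/(2\beta+1+d')<a'<\min(a,1)$. We can then choose $a''$ with $(1-a')/(3+d')<a''<a'/(2\beta-2)$. Set $\epsilon=n^{-a'/2}$ and $w=1/\lceil n^{a''}\rceil$. The quantities
\[
n^{-a}/\epsilon^2,\qquad1/(n\epsilon^2),\qquad\epsilon w^{1-\beta},\qquad\epsilon/w,\qquad z=n\epsilon^2w^{3+d'}
\]
all tend to zero at polynomial rates.

Let $f_X$ be a smooth, compactly supported density of the predictor, equal to a positive constant near $D$. Let $q$ be a smooth, compactly supported density of the response, positive on $\Omega$, whose critical points in $\Omega$ are interior and nondegenerate. Choose it with exactly $p$ modes $y_1,\dots,y_p$ in $\Omega$, and with $q'(y_k+t)=-\lambda t$ for $|t|\le2t_1$, where $\lambda>0$ and these intervals are disjoint and contained in $\Omega$. Let $\chi$ be smooth and odd, supported in $[-2t_1,2t_1]$, with $\chi(t)=t+t^3/6$ for $|t|\le t_1$. For a fixed $\mu\in\R^p$ and an $\R^p$-valued function $\xi$, define
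\[
f_\xi(x,y)=f_X(x)\Big[q(y)+\epsilon\lambda\sin x_1\sum_{k=1}^p\Big\{\ell^4\mu_k\,\chi(y-y_k)+w\,\xi_k(x)\,\chi\Big(\frac{y-y_k}w\Big)\Big\}\Big].
\]
The functions $\xi$ below have derivatives of order $j$ of size $O(w^{-j})$, for every $j\ge0$. So $f_\xi-f_Xq$ has H\"older norm $O(\epsilon\ell^4+\epsilon w^{1-\beta})=o(1)$. Since $\chi$ is odd, $f_\xi$ is a density with marginal $f_X$. If $f_Xq\in\F(\beta,\Gamma/2,p)$, then $f_\xi\in\F$ for large $n$, by Lemma~\ref{lem:stab}.

For $x\in D$, the mode $m_k=y_k+t$ solves $t=\epsilon\sin x_1\{\ell^4\mu_k\chi'(t)+\xi_k(x)\chi'(t/w)\}$. Thus $t=O(\epsilon\ell^4)=o(w)$ and
\begin{equation}\label{eq:modes}
m_k(x)=y_k+\epsilon\sin x_1\{\ell^4\mu_k+\xi_k(x)\}+o(\epsilon).
\end{equation}

\emph{Step 2: the oracle.} Use standard kernels with $(h^2,b^2)$ equal to $\ell^{-4}(1,3)$ or $\ell^{-4}(3,1)$. Then $(b^2-h^2)/2=\pm\ell^{-4}$ and $v=o(\epsilon^2)$. Consider the effect of smoothing on the three terms of $\partial_yf_\xi$ at $(x,m_k(x))$. The first is locally constant in $x$ and linear in $y$, so it changes by $O(\exp(-c\ell^4))$. The second is locally $\epsilon\ell^4\lambda f_X\mu_k(1+t^2/2)\sin x_1$, so it changes by $\pm\epsilon\lambda f_X\mu_k\sin x_1+o(\epsilon)$. The third equals $\epsilon\lambda f_X\xi_k(x)\sin x_1+o(\epsilon)$ before smoothing. After smoothing it is $O(\epsilon w^2\sup|K_b'|)=o(\epsilon)$.

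Since $\lambda_k=\lambda f_X+o(1)$, we obtain $B_k/\lambda_k=\epsilon\sin x_1\{\pm\mu_k-\xi_k(x)\}+o(\epsilon)$. By \eqref{eq:equiv},
\begin{equation}\label{eq:or}
\mathcal O_n^0(f_\xi)+n^{-a}\le\epsilon^2\Big\{\min_\pm\int_D|\xi(x)\mp\mu|_\infty^2\sin^2x_1\,dx+o(1)\Big\}.
\end{equation}

\emph{Step 3: a bound for every estimator.} Let $\xi$ be random and uniformly bounded, with $\xi(x)$ symmetrically distributed. Suppose that the conditional law of the sample given $\xi(x)$ is within $o(1)$ in total variation of one law $Q_+$, uniformly in $x$ and in the value of $\xi(x)$. We claim that the prior average of $\Err(\tilde M)$ is at least
\begin{equation}\label{eq:bayes}
\epsilon^2\Big\{\int_D\E|\xi(x)|_\infty^2\sin^2x_1\,dx-o(1)\Big\}.
\end{equation}
Replace $\Haus$ by the smaller distance $\min(\Haus,C\epsilon)$, with $C$ large. The loss is now $O(\epsilon^2)$, so at a cost of $o(\epsilon^2)$ we may treat the sample as independent of $\xi(x)$. The set $M(x)$ depends on $\xi$ only through $\xi(x)$. By \eqref{eq:modes}, the sets for the values $\theta$ and $-\theta$ are at distance $2\epsilon|\theta|_\infty|\sin x_1|+o(\epsilon)$. The average of the squared distances from any set to these two is at least a quarter of the square of this. Averaging and integrating proves \eqref{eq:bayes}.

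\emph{Step 4: the case $a>a_1$.} Take $\mu=(1,\dots,1)$ and $\xi\equiv S\mu$, with $S$ a uniform random sign. The $\chi^2$ divergence between the two densities is $O(\epsilon^2w^3)$, so the laws of the sample are at total variation distance $O(\sqrt z)$. The bound \eqref{eq:bayes} is of order $\epsilon^2$, whereas \eqref{eq:or} is $o(\epsilon^2)$. The limit is therefore infinite.

\emph{Step 5: the case $a_0<a<a_1$.} Fix an integer $j_0$ such that $w^{-d}z^{j_0}\to0$, and fix $0<\varepsilon<1$. We first find $\mu$ and a bounded random vector $V$ such that
\begin{equation}\label{eq:V}
\E|V|_\infty^2>(\Cp_p-\varepsilon)\,\E|V-\mu|_\infty^2
\end{equation}
and all mixed moments of $V$ of odd total order at most $2j_0+1$ vanish.

Take $U$ whose ratio in the definition of $\Cp_p$ exceeds $\Cp_p-\varepsilon$. For large $R$, the Vandermonde system
\[
\sum_{i=1}^{j_0}\pi_i(iR)^j=-1,\qquad j=3,5,\dots,2j_0+1,
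\]
has a solution with $\pi_i=O(R^{-3})$. Let $T$ be independent of $U$, with law proportional to a unit mass at $1$ plus masses $|\pi_i|$ at $\operatorname{sign}(\pi_i)\,iR$. Then $\E T^j=0$ for those $j$, and $\E(T-1)^2=O(1/R)$. For a large fixed $R$, the choices $V=T(U-\E U)$ and $\mu=-\E U$ have the required properties.

Divide $D$ into $w^{-d}$ congruent boxes. On each box place a rescaled copy of a fixed smooth function with values in $[0,1]$ and support in the interior, and call the sum $\Psi$. On box $j$ set $\xi=SV_j\Psi$, where the $V_j$ are independent copies of $V$ and $S$ is an independent uniform sign. Set $\xi=0$ outside $D$. Choosing the sign $S$ in \eqref{eq:or}, its prior average is at most
\[
\epsilon^2\Big\{\int_D\E|\Psi(x)V-\mu|_\infty^2\sin^2x_1\,dx+o(1)\Big\}.
\]
Choose the fixed function so that $\Psi=1$ outside a sufficiently small fraction of $D$. By \eqref{eq:V}, the ratio of \eqref{eq:bayes} to this quantity then exceeds $\Cp_p-\varepsilon$ for large $n$. A supremum of ratios is at least the ratio of the prior averages, so it only remains to verify the hypothesis of Step 3.

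Let $Q_\pm$ be the law of the sample given $S=\pm1$. Changing one $V_j$ changes the density by $O(\epsilon^2w^{3+d})$ in $\chi^2$ divergence, and hence the law of the sample by $O(\sqrt z)$ in total variation. It is therefore enough to show that the total variation distance between $Q_+$ and $Q_-$ tends to zero.

Let $f_0$ be the density with $\xi=0$, and let $\E_0$ denote expectation under it. Over box $j$ we can write $f_\xi/f_0=1+S\langle V_j,u(x,y)\rangle$. The vectors $u_i=u(X_i,Y_i)$ satisfy $\E_0(u_i\mid X_i)=0$ and $\E_0(|u_i|_2^2\mid X_i)\le C\epsilon^2w^3$. The predictors have the same law under $Q_+$ and $Q_-$. Given the predictors, the responses in different boxes are independent. In a box containing the observations with indices in $\mathcal I$, the likelihood ratios with respect to $f_0$ are $\mathcal L_\pm=\E_V\prod_{i\in\mathcal I}(1\pm\langle V,u_i\rangle)$. Hence
\[
\mathcal L_+-\mathcal L_-=2\sum_{I\subset\mathcal I,\ |I|\text{ odd}}\E_V\prod_{i\in I}\langle V,u_i\rangle .
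\]
The terms with $|I|<2j_0$ vanish by the choice of $V$. The others are orthogonal under $f_0$ given the predictors, with second moments at most $(C\epsilon^2w^3)^{|I|}$. Each predictor falls in the box with probability at most $Cw^d$, so
\[
\E_0(\mathcal L_+-\mathcal L_-)^2\le4\sum_{i\ge2j_0}\binom ni(C\epsilon^2w^{3+d})^i\le Cz^{2j_0}.
\]
Total variation is subadditive over products. By the Cauchy--Schwarz inequality, the distance between $Q_+$ and $Q_-$ is thus at most $Cw^{-d}z^{j_0}\to0$. As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

The boundary cases $a=a_0$ and $a=a_1$ are not settled by Theorem~\ref{th:lower}. In the three scenarios of \citet{APC}, the natural scale is $a=1/2$, since $n^{-1/2}$ is the order of the best error of standard kernels under the conditions of Corollary~\ref{cor}(c). At this scale the optimal constant is $0$ for $\beta>3$, $\Cp_p$ for $5/2<\beta<3$, and $\infty$ for $2<\beta<5/2$. In the middle range the oracle can therefore be matched uniformly over $\F$ if and only if there is a single branch. With two branches, the unavoidable excess is about $36.9\%$.

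\end{document}
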